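\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\title{On the Query Complexity of Testing Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite game is $\eps$-far from potential if at least an $\eps$ fraction of its
payoffs must be changed to make it a potential game. In this paper, a randomized
test is constructed which distinguishes $n$-player potential games from
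$\eps$-far games by reading $O(\sqrt n\,\eps^{-1}\log(2/\eps))$ payoffs, whatever
the numbers of strategies. Conversely, for real payoffs, $k\ge2$ strategies per
player and $2^{-\sqrt n}\le\eps\le1/64$, it is proved that every test reads
$\Omega(\sqrt n/\eps)$ payoffs, even if it is adaptive and has two-sided error.
Hence, for fixed $\eps\le 1/64$, the minimal number of payoffs has order exactly
$\sqrt n$, whereas sampling bi-matrix sub-games requires order $n$ samples.
\end{abstract}

\section{Introduction}

A finite game need not have a Nash equilibrium in pure strategies. Potential
games, which go back to Rosenthal (1973) and Monderer and Shapley (1996), always
have one. In such a game a single function records the gain of every unilateral
deviation, and any maximizer of this function is an equilibrium. For this reason
potential games are widely used in economics, networks and distributed control,
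and one wants to recognize them at the lowest possible cost.

The first criterion, due to Monderer and Shapley (1996), examines all closed paths
of length four. Other characterizations were found by Ui (2000), Sandholm (2010)
and Candogan, Menache, Ozdaglar and Parrilo (2011). Hino (2011) reduced the number
of paths, and Cheng (2014) expressed the problem as one linear system. From this
system, Liu and Zhu (2016) derived verification equations whose number,
$(n-1)k^n-nk^{n-1}+1$ for $n$ players with $k$ strategies, is minimal. They also
showed that it suffices to examine the bi-matrix sub-games. Later criteria include
those of Hwang and Rey-Bellet (2016), Sen (2018), and Arefizadeh, Nedi\'c and
Dasarathy (2024). However, changing a single payoff destroys the potential. So an
exact criterion involves all $nk^n$ payoffs, and it cannot be applied to a game
with many players whose payoffs are available only through queries.

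Property testing (Goldreich, Goldwasser, \& Ron, 1998) avoids this obstacle by
asking only to reject objects that are far from having the property. It has been
applied to hedonic games (Fichtenberger \& Rey, 2018) and to mechanisms (Milionis
\& Pires, 2026). We know of no treatment of potential games. The closest result is
Gromov's (2010) computation of the coboundary expansion of the hypercube; see
Kozlov and Meshulam (2018) for a proof and Kaufman and Lubotzky (2014) for the
relation to testing. It says that if a $\mathbb Z_2$-labeling of the edges of the
$n$-cube is $\eps$-far from every gradient, then a random four-cycle detects this
with probability at least $4\eps/(n-1)$, and that this bound is attained. It gives
a test with $O(n/\eps)$ queries for such labelings.

This raises the question of how many payoffs must be read to test a game, and in
particular whether one has to read as many payoffs as there are players. In this
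paper, the question is answered up to a factor $\log(1/\eps)$. We replace the
four-cycles by long closed paths, called rectangles, and bound the distance to the
potential games in terms of the probabilities that rectangles are violated
(Theorem~\ref{thm:main}). This yields a test with
$O(\sqrt n\,\eps^{-1}\log(2/\eps))$ queries for arbitrary finite strategy sets,
together with a version that tolerates sufficiently small errors in all payoffs
(Theorem~\ref{thm:test}). For $k\ge2$ strategies per player and
$2^{-\sqrt n}\le\eps\le1/64$, we prove the lower bound $\Omega(\sqrt n/\eps)$
(Theorem~\ref{thm:lower}). We also show that the sub-game criterion of Liu and Zhu
(2016) becomes robust, uniformly in $n$, when the sub-games have order $\sqrt n$
players, and not before (Corollary~\ref{cor:sub} and Example~\ref{ex}).

The gain from $n$ to $\sqrt n$ resembles the gain of path tests over edge tests
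for monotonicity (Chakrabarty \& Seshadhri, 2016; Khot, Minzer, \& Safra, 2018),
but the proof is different. It borrows from Raz (2011) and Barak et al.\ (2008)
the idea of accumulating errors in squared Hellinger distance and rounding only
once, by correlated sampling.

In what follows, $\one[\cdot]$ is the indicator of an event, $\E$ is expectation,
$t_+=\max(t,0)$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Preliminaries}

\begin{defn}[Monderer \& Shapley, 1996]
A \emph{finite game} $\G$ consists of players $1,\dots,n$, finite strategy sets
$\cS_1,\dots,\cS_n$, and payoff functions $c_i:\cS\to\R$ on the set of profiles
$\cS=\cS_1\times\cdots\times\cS_n$. Two profiles $x,x'$ are \emph{adjacent} if
they agree outside some coordinate $i$, where $x=x'$ is allowed. In this case we
put
\[
\alpha(x,x')=c_i(x')-c_i(x).
\]
The game is \emph{potential} if there is a function $p:\cS\to\R$ with
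$\alpha(x,x')=p(x')-p(x)$ for all adjacent $x,x'$.
\end{defn}

Potential games form a linear space. The \emph{circulation} of a closed path of
adjacent profiles is the sum of $\alpha$ along it. In a potential game every
circulation is zero. A \emph{sub-game} is obtained by fixing the strategies of
some players. It is a \emph{bi-matrix} sub-game if two players remain.

Let $\mu_i$ be a distribution with full support on $\cS_i$, and let
$\mu=\mu_1\times\cdots\times\mu_n$. The upper bounds hold for every such $\mu$.
The abstract, the introduction and Sections 5 and 6 refer to the uniform
distribution. A \emph{random deviation} is a triple $e=(i,x,x')$, where $i$ is a
uniform player, $x\sim\mu$, and $x'$ is obtained from $x$ by redrawing $x_i$ from
$\mu_i$. Its distribution is symmetric in $x$ and $x'$.

\begin{defn}
For $\eta\ge0$, let
\[
\dist_\eta(\G)=\min\ \Pr\nolimits_{i,x}\big[\,|c_i(x)-\tilde c_i(x)|>\eta\,\big],
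\]
where the minimum is over all potential games $(\tilde c_i)$ on $\cS$. We write
$\dist=\dist_0$. An \emph{$\eps$-test} is a randomized algorithm that reads
payoffs $c_i(x)$, one per query, accepts each potential game with probability at
least $2/3$, and rejects each game satisfying $\dist(\G)\ge\eps$ with probability
at least $2/3$.
\end{defn}

We say that a function $p:\cS\to\R$ \emph{$\eta$-fails} on $e=(i,x,x')$ if
$|p(x')-p(x)-\alpha(x,x')|>\eta$.

\begin{lem}\label{lem:dist}
For every $p$, $\dist_\eta(\G)$ is at most the probability that $p$ $\eta$-fails
on a random deviation.
\end{lem}
\begin{proof}
For each $i$ and each profile $x_{-i}$ of the other players, choose the value $s$
of $x'_i$ that minimizes the conditional probability of failure. Put
$\tilde c_i(x)=p(x)+c_i(s,x_{-i})-p(s,x_{-i})$. This game has potential $p$, and
$c_i(x)-\tilde c_i(x)=p(x')-p(x)-\alpha(x,x')$ for $x'=(s,x_{-i})$.
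\end{proof}

The next lemma is the standard correlated sampling lemma (Holenstein, 2009; Barak
et al., 2008). The form needed here is proved in the Appendix.

\begin{lem}\label{lem:cs}
Let $Q_x$, $x\in\cS$, be distributions on a finite set $\mathcal W$. There are
jointly distributed random elements $\omega(x)\in\mathcal W$ such that, for all
$x,x'$ and all $\mathcal E\subseteq\mathcal W$,
\[
\big(1-\Pr[\omega(x)=\omega(x')\in\mathcal E]\big)^2\le
8\Big(1-\sum_{\omega\in\mathcal E}\sqrt{Q_x(\omega)Q_{x'}(\omega)}\Big).
\]
\end{lem}

\section{Rectangles of one size}

In this section we fix an integer $1\le L\le n$ and construct an approximate
potential from closed paths of length $6L$.

A \emph{state} is a triple $\xi=(I,x,y)$, where $I=(i_1,\dots,i_L)$ is an ordered
list of distinct players and $x,y$ are profiles that agree outside $I$. For given
$I$, a state has $n+L$ free coordinates, namely $x_1,\dots,x_n$ and $y_i$ for
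$i\in I$. In a \emph{random state}, $I$ is uniform and the free coordinates are
independent, those of player $j$ having distribution $\mu_j$. A \emph{step}
$\xi\to\xi'=(I,x',y')$ redraws one uniformly chosen free coordinate. If this is
$x_j$ with $j\notin I$, then $y_j$ changes with it. Steps preserve the
distribution of a random state.

The \emph{switching path} of $\xi$ leads from $x$ to $y$: the players
$i_1,\dots,i_L$ adopt their strategies in $y$, in this order. Let $f(\xi)$ be the
sum of $\alpha$ along this path. For a step, let
\[
\beta(\xi,\xi')=\alpha(y,y')-\alpha(x,x').
\]

\begin{defn}
Start from a random state $\xi_0$ and make $2L$ steps, obtaining states
$\xi_s=(I,x^s,y^s)$. The \emph{random $L$-rectangle} is the closed path that
follows the switching path of $\xi_0$, then $y^0,\dots,y^{2L}$, then the switching
path of $\xi_{2L}$ backwards, and then $x^{2L},\dots,x^0$. Its circulation is
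\begin{equation}\label{eq:circ}
\Gamma=f(\xi_0)+\sum_{s=1}^{2L}\beta(\xi_{s-1},\xi_s)-f(\xi_{2L}).
\end{equation}
\end{defn}

The verification equation $\Gamma=0$ can be checked with $12L$ queries. To allow
for inexact payoffs, fix a tolerance $\lambda\ge0$. Put
$\ell_0(t)=\one[t\ne0]$, put $\ell_\lambda(t)=\min(1,|t|/\lambda)$ for
$\lambda>0$, and define
\[
\delta=\delta_L=\E\,\ell_\lambda(\Gamma).
\]
The main case is $\lambda=0$, in which $\delta$ is the probability that
$\Gamma\ne0$.

A \emph{move} $B$ consists of a list $I$ and a strategy for each player in $I$.
Writing these strategies over those of $x$ gives a profile $xB$. We identify
$(x,B)$ with the state $(I,x,xB)$. For a random state, $x$ and $B$ are
independent, and we denote the distribution of $B$ by $\pi$. The \emph{reverse} of
$\xi=(I,x,y)$ is $\xi^*=(I^*,y,x)$, where $I^*$ is $I$ read backwards.

The plan is as follows. If the same random moves are applied to two adjacent
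profiles, the profiles merge after about $n/L$ moves. Summing $-f$ along the moves
therefore gives a candidate for the potential. We shall correct $f$ and bias the
moves so that each move loses only $O(\delta/L)$ in squared Hellinger distance.
The total loss is then $O(n\delta/L^2)$, which explains the size $L\approx\sqrt n$.

\begin{lem}\label{lem:smooth}
There are functions $g$ and $h$ on the states, with values in $[0,1]$ and $\R$
respectively, such that $g(\xi^*)=g(\xi)$ and
\begin{align}
&\E\,[1-g(x,B)^2]\le3\delta,\label{eq:mass}\\
&\E\,[g(x,B)^2+g(x',B)^2-2\kappa(e,B)]\le8\delta/L.\label{eq:energy}
\end{align}
Here $e=(i,x,x')$ is a random deviation, $B\sim\pi$ is independent of $e$, and
\[
\kappa(e,B)=g(x,B)\,g(x',B)\,
\one\big[\,|h(x',B)-h(x,B)-\alpha(xB,x'B)+\alpha(x,x')|\le\lambda\,\big].
\]
\end{lem}
\begin{proof}
Integrals over $\R$ refer to Lebesgue measure divided by $\lambda$ if $\lambda>0$,
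and to counting measure if $\lambda=0$. In both cases the measure is translation
invariant, and a closed interval of length $\lambda$ has measure one. Consider the
Hilbert space of functions $\Phi(\xi,t)$ with norm
$\|\Phi\|^2=\E_\xi\int\Phi(\xi,t)^2dt$, and the operator
\[
(P\Phi)(\xi,t)=\E_{\xi\to\xi'}\,\Phi\big(\xi',t+\beta(\xi,\xi')\big).
\]
Fix $I$ and a free coordinate belonging to player $j$. When this coordinate is
redrawn, we have $\beta(\xi,\xi')=r(\xi')-r(\xi)$ with $r(\xi)=c_j(y)-c_j(x)$. So
the corresponding operator is a conditional expectation conjugated by the unitary
map $\Phi(\xi,t)\mapsto\Phi(\xi,t+r(\xi))$, and hence is an orthogonal projection.
For each $I$, $P$ is an average of such projections. Thus $P$ is self-adjoint with
spectrum in $[0,1]$.

Let $F(\xi,t)=\one[|t-f(\xi)|\le\lambda/2]$ and $u=P^LF$. Explicitly,
\begin{equation}\label{eq:u}
u(\xi,t)=\Pr[\,|t-Y_\xi|\le\lambda/2\,],\qquad
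Y_\xi=f(\xi_L)-\sum_{s=1}^L\beta(\xi_{s-1},\xi_s),
\end{equation}
where the steps start at $\xi_0=\xi$. In particular, $0\le u\le1$ and
$\int u(\xi,t)dt=1$. Two closed intervals of length $\lambda$ whose centers differ
by $\Gamma$ overlap in measure $1-\ell_\lambda(\Gamma)$. So \eqref{eq:circ} gives
\[
\|u\|^2=\langle F,P^{2L}F\rangle=1-\delta .
\]
Since $\|F\|=1$ and $2L\,a^{2L}(1-a)\le1-a^{2L}$ for $a\in[0,1]$, the spectral
theorem yields
\begin{equation}\label{eq:dir}
\E\int\big(u(\xi,t)-u(\xi',t+\beta(\xi,\xi'))\big)^2dt
=2\langle F,(P^{2L}-P^{2L+1})F\rangle\le\delta/L .
\end{equation}

Put $v=(2u-1)_+$ and $g(\xi)=(\int v(\xi,t)^2dt)^{1/2}$, and let $h(\xi)$ be a
median of $Y_\xi$. As $v^2\le u$, we have $g\le1$. Reversal commutes with steps
and changes the signs of $f$ and $\beta$. Hence $u(\xi^*,t)=u(\xi,-t)$ and
$g(\xi^*)=g(\xi)$. Integrating the pointwise inequality $u-v^2\le3u(1-u)$ gives
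\eqref{eq:mass}.

If $v(\xi,t)>0$, then by \eqref{eq:u} the interval $[t-\lambda/2,t+\lambda/2]$
contains $Y_\xi$ with probability greater than $1/2$, so it contains $h(\xi)$.
Writing $\beta=\beta(\xi,\xi')$ and using the Cauchy--Schwarz inequality, we get
\[
\int v(\xi,t)v(\xi',t+\beta)dt\le
g(\xi)g(\xi')\one[\,|h(\xi')-h(\xi)-\beta|\le\lambda\,].
\]
Since $v$ is a $2$-Lipschitz function of $u$, \eqref{eq:dir} now implies
\[
\E\big[g(\xi)^2+g(\xi')^2
-2g(\xi)g(\xi')\one[\,|h(\xi')-h(\xi)-\beta|\le\lambda\,]\big]\le4\delta/L .
\]
The quantity under the expectation is nonnegative. The redrawn coordinate is one
of $x_1,\dots,x_n$ with probability $n/(n+L)\ge1/2$. Conditionally on this event,
$(\xi,\xi')$ is distributed as $((x,B),(x',B))$. This proves \eqref{eq:energy}.
\end{proof}

We shall choose moves with weights $g^2$. The following lemma shows that such
weights can keep only a few players from being moved.

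\begin{lem}\label{lem:slow}
Let $\phi$ be a $[0,1]$-valued function of $B\sim\pi$ with mean $w>0$. At most
$8(n/L)\ln(1/w)$ players $i$ satisfy $\E[\phi\,\one[i\in I]]<wL/(2n)$.
\end{lem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

Let $w(x)=\E_B\,g(x,B)^2$. Consider the Markov chain which, at the profile $x$,
chooses the move $B$ with probability $\pi(B)g(x,B)^2/w(x)$ and goes to $xB$. If
$w(x)=0$, it uses $\pi$ instead. Let $Q^m_x$ be the distribution of the word
$\omega=(B_1,\dots,B_m)$ formed by its first $m$ moves from $x$. For every word,
define
\[
H_m(x,\omega)=-\sum_{s=1}^m h(xB_1\cdots B_{s-1},\,B_s).
\]
For a deviation $e=(i,x,x')$, put $W(e)=\sqrt{w(x)w(x')}$ and
\[
A_m(e)=\sum_\omega\sqrt{Q^m_x(\omega)Q^m_{x'}(\omega)}\;
\one\big[\,|H_m(x',\omega)-H_m(x,\omega)-\alpha(x,x')|\le m\lambda\,\big].
\]
Then $0\le A_m(e)\le1$, and $A_m(e)=1$ if $x=x'$.

\begin{lem}\label{lem:chain}
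For every $m\ge0$, the number $z_m=\E\,[W(e)(1-A_m(e))]$ satisfies
\[
z_m\le40\,n\delta/L^2+\exp(-mL/(4n)).
\]
\end{lem}
\begin{proof}
Write $g=g(x,B)$, $g'=g(x',B)$ and $eB=(i,xB,x'B)$. For a word $(B,\omega)$ of
length $m$, we have
\begin{align*}
&H_m(x',(B,\omega))-H_m(x,(B,\omega))-\alpha(x,x')\\
&\qquad=\big[H_{m-1}(x'B,\omega)-H_{m-1}(xB,\omega)-\alpha(xB,x'B)\big]\\
&\qquad\quad-\big[h(x',B)-h(x,B)-\alpha(xB,x'B)+\alpha(x,x')\big].
\end{align*}
Separating the first move therefore gives
$W(e)A_m(e)\ge\E_B[\kappa(e,B)A_{m-1}(eB)]$, both sides being zero if $W(e)=0$.
If $i\in I$, then $xB=x'B$ and $A_{m-1}(eB)=1$. Since $\kappa\le gg'$ and
$W(e)\le\frac12\E_B[g^2+g'^2]$, it follows from \eqref{eq:energy} that
\[
z_m\le4\delta/L+\E\big[gg'\,\one[i\notin I]\,(1-A_{m-1}(eB))\big].
\]
When $i\notin I$, the profiles $x$ and $x'$ agree on $I$. Exchange their
strategies on $I$ with those in $B$, and reverse $I$. This is a measure-preserving
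involution of the pairs $(e,B)$ with $i\notin I$. It interchanges $e$ and $eB$,
and it preserves $gg'$ because $g(\xi^*)=g(\xi)$. Hence
\begin{equation}\label{eq:rec}
z_m\le4\delta/L+\E\,[K(e)(1-A_{m-1}(e))],\qquad
K(e)=\E_B\big[gg'\,\one[i\notin I]\big].
\end{equation}

Let $T(x)$ be the set of players $i$ with
$\E_B[g(x,B)^2\one[i\in I]]<w(x)L/(2n)$. Call $e$ \emph{slow} if
$i\in T(x)\cap T(x')$, and let $\gamma=L/(4n)$. By the Cauchy--Schwarz inequality,
$K(e)\le W(e)$ always holds, and
\[
K(e)\le\sqrt{1-2\gamma}\;W(e)\le(1-\gamma)W(e)
\]
if $e$ is not slow. We use $W(e)\le(w(x)+w(x'))/2$, the symmetry between $x$ and
$x'$, Lemma~\ref{lem:slow} and \eqref{eq:mass} to obtain
\[
\E\big[W(e)\one[e\text{ slow}]\big]\le\E\,\frac{w(x)|T(x)|}{n}
\le\frac8L\,\E\Big[w\ln\frac1w\Big]\le\frac8L\,\E[1-w]\le\frac{24\delta}L,
\]
where $w\ln(1/w)=0$ for $w=0$. Substitution into \eqref{eq:rec} gives
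\[
z_m\le(1-\gamma)z_{m-1}+4\delta/L+24\gamma\delta/L .
\]
As $z_0\le1$, we conclude that $z_m\le(1-\gamma)^m+16n\delta/L^2+24\delta/L$.
The lemma follows because $L\le n$.
\end{proof}

The next result turns this estimate into an approximate potential on a large set
with a small boundary.

\begin{prop}\label{prop:partial}
Let $m\ge1$. There is a random pair $(U,p)$, with $U\subseteq\cS$ and
$p:\cS\to\R$, such that an independent random deviation $e=(i,x,x')$ satisfies:
\begin{enumerate}
\item[\rm(i)] $\Pr[x\notin U]\le7\delta$;
\item[\rm(ii)] $\Pr[\text{exactly one of }x,x'\text{ lies in }U]\le43\,\delta/\sqrt L$;
\item[\rm(iii)] $\E\,\nu(e)^2\le1280\,n\delta/L^2+32\exp(-mL/(4n))$, where $\nu(e)$
is the conditional probability, given $e$, that $x,x'\in U$ and $p$
$m\lambda$-fails on $e$.
\end{enumerate}
If $L=n$, there is also a random pair that satisfies {\rm(i)}, {\rm(ii)} and
$\E\,\nu(e)\le16\delta/n$.
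\end{prop}
\begin{proof}
Put $G(x)=\sqrt{w(x)}$. By \eqref{eq:mass}, \eqref{eq:energy} and
$\E_B\kappa(e,B)\le W(e)$, we have
\begin{equation}\label{eq:G}
\E[1-G(x)^2]\le3\delta,\qquad \E(G(x)-G(x'))^2\le8\delta/L .
\end{equation}
Let $U=\{x:G(x)>\theta\}$, where $\theta$ is uniform on $[1/2,3/4]$. Markov's
inequality gives $\Pr[G(x)\le3/4]\le48\delta/7\le7\delta$, which proves (i). The
probability in (ii) is at most
\[
4\,\E\big[\,|G(x)-G(x')|\;\one[\min(G(x),G(x'))\le3/4]\,\big]
\le4\sqrt{8\delta/L}\,\sqrt{14\delta}\le43\,\delta/\sqrt L .
\]
Independently of $\theta$, apply Lemma~\ref{lem:cs} to the distributions $Q^m_x$
and put $p(x)=H_m(x,\omega(x))$. For given $e$, let $\mathcal E$ be the set of
words counted in $A_m(e)$. If $\omega(x)=\omega(x')\in\mathcal E$, then $p$ does
not $m\lambda$-fail on $e$. Moreover, $x,x'\in U$ requires $W(e)>1/4$. Hence
$\nu(e)^2\le32\,W(e)(1-A_m(e))$, and (iii) follows from Lemma~\ref{lem:chain}.

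Now let $L=n$. Draw a single move $B\sim\pi$, and put $G(x)=g(x,B)$ and
$p(x)=-h(x,B)$. Then \eqref{eq:G} holds with the expectations taken also over $B$,
so the same choice of $U$ gives (i) and (ii). Here $xB=x'B$ always holds. So if
$x,x'\in U$ and $p$ $m\lambda$-fails on $e$, then $\kappa(e,B)=0$ and
$g(x,B)^2+g(x',B)^2>1/2$. By \eqref{eq:energy}, this has probability at most
$16\delta/n$.
\end{proof}

\begin{thm}\label{thm:one}
If a random $L$-rectangle of a finite game $\G$ has nonzero circulation with
probability $\delta$, then
\[
\dist(\G)\le14\,\delta+36\sqrt{n\delta}/L .
\]
\end{thm}
\begin{proof}
Take $\lambda=0$. The function $p$ of Proposition~\ref{prop:partial} $0$-fails
with probability at most $14\delta+(\E\nu^2)^{1/2}$. Apply Lemma~\ref{lem:dist}
and let $m\to\infty$.
\end{proof}

A \emph{random $r$-player sub-game} is obtained by choosing $r$ players uniformly
and drawing the strategies of all other players from $\mu$.

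\begin{cor}\label{cor:sub}
Let $3\lceil\sqrt n\,\rceil\le r\le n$, and let $s_r$ be the probability that a
random $r$-player sub-game of $\G$ is not potential. Then
$\dist(\G)\le50\sqrt{s_r}$.
\end{cor}
\begin{proof}
Let $L=\lceil\sqrt n\,\rceil$. In a random $L$-rectangle, at most $3L$ players
belong to $I$ or have a coordinate redrawn. Add uniformly chosen players to obtain
a set of size $r$. By symmetry this set is uniform, and it is independent of
$x^0$. Thus the rectangle lies in a random $r$-player sub-game, and
$\delta\le s_r$. Now use Theorem~\ref{thm:one}.
\end{proof}

\section{The general test}

Theorem~\ref{thm:one} already gives a test with $O(\sqrt n/\eps^2)$ queries. In
this section we improve the dependence on $\eps$ by combining several sizes. Let
$L_j=\min(n,2^j\lceil\sqrt n\,\rceil)$ for $j=0,\dots,J$, where $J$ is the first
index with $L_J=n$.

\begin{thm}\label{thm:main}
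For every finite game $\G$, every $\lambda\ge0$ and every integer $m\ge1$,
\begin{equation}\label{eq:main}
\dist_{m\lambda}(\G)\le260\sum_{j=0}^J2^{-j}\delta_{L_j}
+30\exp\big(-m/(8\sqrt n)\big).
\end{equation}
In particular, for $\lambda=0$ we have
$\dist(\G)\le260\sum_{j}2^{-j}\delta_{L_j}$.
\end{thm}
\begin{proof}
Put $a_j=2^{-j}\delta_{L_j}$, $\sigma=\sum_ja_j$ and
$\zeta=\exp(-m/(8\sqrt n))$. We may assume $\zeta\le1/2$, since otherwise
\eqref{eq:main} is trivial. For $j<J$ we have $L_j\ge2^j\sqrt n$. Also
$L_J\ge2^{J-1}\sqrt n$. Hence
\begin{equation}\label{eq:Lj}
1/\sqrt{L_j}\le\sqrt n/L_j\le2^{1-j}\qquad(0\le j\le J).
\end{equation}

Take independent pairs $(U_j,p_j)$ from Proposition~\ref{prop:partial} with
$L=L_j$, using its last assertion for $j=J$. Let $p(x)=p_j(x)$, where $j$ is the
largest index with $x\in U_j$, and let $p(x)=0$ if there is no such index. If $p$
$m\lambda$-fails on a random deviation $e$, then one of the following events
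occurs.
\begin{enumerate}
\item[(a)] Some $U_j$ contains exactly one of $x,x'$. By (ii) and \eqref{eq:Lj},
this has probability at most $86\sigma$.
\item[(b)] $x\notin U_0$. By (i), this has probability at most $7\sigma$.
\item[(c)] $x,x'\in U_J$ and $p_J$ $m\lambda$-fails on $e$. This has probability
at most $16\delta_n/n\le32\sigma$.
\item[(d)] For some $j<J$, we have $x\notin U_{j+1}$, $x,x'\in U_j$, and $p_j$
$m\lambda$-fails on $e$.
\end{enumerate}
Fix $j<J$. By independence, the Cauchy--Schwarz inequality, (i) and (iii), the
event in (d) has probability
\begin{align*}
\E\big[\Pr[x\notin U_{j+1}\mid e]\;\nu_j(e)\big]
&\le\sqrt{7\delta_{L_{j+1}}}\,
\Big(2^{-j}\sqrt{1280\,\delta_{L_j}}+\sqrt{32}\,\zeta^{2^j}\Big)\\
&\le135\sqrt{a_ja_{j+1}}+15\,\zeta^{2^j}.
\end{align*}
The sum over $j<J$ is at most $135\sigma+30\zeta$. Adding the four bounds and
applying Lemma~\ref{lem:dist}, we get \eqref{eq:main}. For $\lambda=0$, let
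$m\to\infty$.
\end{proof}

Given $0<\eps\le1$ and $\eta\ge0$, put
\[
m=\lceil8\sqrt n\,\ln(120/\eps)\rceil,\qquad \lambda=\eta/m,\qquad
J'=\min\big(J,\lceil\log_2(1040/\eps)\rceil\big).
\]
The \emph{rectangle test} draws $N_j=\lceil1040\cdot2^{-j}/\eps\rceil$ independent
random $L_j$-rectangles for each $j=0,\dots,J'$. Each rectangle independently
causes rejection with probability $\ell_\lambda(\Gamma)$. For $\eta=0$, the test
simply rejects if some circulation is nonzero. Spending equal effort on each size
is Levin's work investment strategy (see Goldreich, 2017).

\begin{thm}\label{thm:test}
The rectangle test is non-adaptive and makes
\[
q=O\Big(\frac{\sqrt n}{\eps}\,\log\big(2\min(n,1/\eps)\big)\Big)
\]
queries. For every finite $n$-player game $\G$, the following statements hold:
\begin{enumerate}
\item[\rm(i)] if $\G$ is potential, the test always accepts;
\item[\rm(ii)] if $\dist_\eta(\G)\ge\eps$, the test rejects with probability at
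least $2/3$;
\item[\rm(iii)] if all payoffs of $\G$ are within $\eta/(3qm)$ of those of some
potential game, the test accepts with probability at least $2/3$.
\end{enumerate}
In particular, for $\eta=0$ it is an $\eps$-test.
\end{thm}
\begin{proof}
For $j\le J'$ we have $2^j\le2080/\eps$, so $N_j\le3120\cdot2^{-j}/\eps$. Since
$L_j\le2^{j+1}\sqrt n$ and $J\le\lceil\frac12\log_2n\rceil$, the number
$q=\sum_{j\le J'}12L_jN_j$ satisfies the stated bound. Statement (i) is clear.

In \eqref{eq:main}, the exponential term is at most $\eps/4$, and the terms with
$j>J'$ contribute at most $\eps/4$ in total. So $\dist_\eta(\G)\ge\eps$ implies
$\sum_{j\le J'}2^{-j}\delta_{L_j}\ge\eps/520$. The acceptance probability is then
$\prod_{j\le J'}(1-\delta_{L_j})^{N_j}\le\exp(-2)<1/3$, which proves (ii).

For (iii) we may assume $\eta>0$. Each $L_j$-rectangle has
$|\Gamma|\le12L_j\lambda/(3q)$. So the rejection probability is at most
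$\sum_{j\le J'}12L_jN_j/(3q)=1/3$.
\end{proof}

\begin{rem}
An $L$-rectangle with $\Gamma\ne0$ yields a non-potential bi-matrix sub-game after
$O(L)$ further queries. Indeed, the switching paths of $\xi_0,\dots,\xi_{2L}$ are
the rows of a grid of adjacent profiles whose boundary is the rectangle. Bisect
the longer side, keep a part with nonzero circulation, and repeat. The areas
decrease geometrically, and each cut has length at most the square root of the
current area. We arrive at a single cell with nonzero circulation, which is a
four-cycle of two players.
\end{rem}

\section{A lower bound for all tests}

We now show that Theorem~\ref{thm:test} is optimal up to its logarithmic factor.
The proof hides a perturbation under a random potential game. Masking by a random
member of a linear space is a standard device; compare Ben-Sasson, Harsha and
Raskhodnikova (2005).

\begin{thm}\label{thm:lower}
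Suppose that every player has $k\ge2$ strategies, that $\mu$ is uniform, and that
$2^{-\sqrt n}\le\eps\le1/64$. Then every $\eps$-test for games with real payoffs,
adaptive or not, makes at least $\sqrt n/(768\,\eps)$ queries in the worst case.
\end{thm}
\begin{proof}
The assumptions imply $n\ge36$. Identify each $\cS_i$ with $\mathbb Z_k$. Let
$\chi$ be the indicator of a subset of $\mathbb Z_k$ with density
$\tau=\lfloor k/2\rfloor/k\in[1/3,1/2]$. Let $d\ge0$ be the largest integer such
that $\rho=\tau^d\ge64\eps$. Then $\rho<192\eps$ and $d\le\sqrt n$, so
$n-d-1\ge11n/16$.

\emph{The perturbation.} Choose a uniform set $D$ of $d$ players and independent
uniform shifts $s_j\in\mathbb Z_k$, $j\in D$. The region
\[
R=\{x:\ \chi(x_j-s_j)=1\text{ for all }j\in D\}
\]
has measure $\rho$. Among the other players, choose uniformly
$t=\lfloor(n-d)/2\rfloor\ge11n/32$ disjoint ordered pairs $(a_r,b_r)$. Put
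$\psi_r(x)=\one[x\in R]\,\chi(x_{a_r})\chi(x_{b_r})$. Let $\mathcal U$ be the game
in which $a_r$ has payoff $\psi_r$ for each $r$, and all other players have payoff
zero.

Take a uniform $x$ and redraw the strategies of $a_r$ and $b_r$. The resulting
four-cycle has nonzero circulation with probability
$\rho(2\tau(1-\tau))^2\ge16\rho/81$. It involves four payoffs of $a_r$ and four of
$b_r$, each at a uniform profile. So if a potential game differs from $\mathcal U$
in a fraction $\eps_i$ of the payoffs of player $i$, then
$4(\eps_{a_r}+\eps_{b_r})\ge16\rho/81$. Therefore
\begin{equation}\label{eq:far}
\dist(\mathcal U)\ge\frac{11}{32}\cdot\frac{4\rho}{81}\ge\frac\rho{64}\ge\eps .
\end{equation}

\emph{A fixed set of queries.} Fix a set $\mathcal Q$ of at most $q$ queries
$(i,x)$. Let $X$ be the number of these queries with $x\in R$, and let $V$ be the
set of players occurring in those $X$ queries. Say that $\mathcal U$ is
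\emph{hidden} from $\mathcal Q$ if $V\cap D=\emptyset$ and $V$ contains no pair
$\{a_r,b_r\}$. Given $D$, each profile lies in $R$ with probability $\rho$. Hence
$\E X\le q\rho$ and $\Pr[V\cap D\ne\emptyset]\le q\rho d/n\le q\rho/\sqrt n$.
Given $D$ and the shifts, the probability that $V$ contains a pair is at most
\[
\min\Big(1,\frac{tX^2}{(n-d)(n-d-1)}\Big)\le\min\Big(1,\frac{X^2}n\Big)
\le\frac X{\sqrt n}.
\]
So $\mathcal U$ is hidden from $\mathcal Q$ with probability at least
$1-2q\rho/\sqrt n$.

Suppose that $\mathcal U$ is hidden, and put $p=\sum_{r:\,a_r\in V}\psi_r$. Define
a game $\mathcal V$ as follows. If $a_r\in V$, both $a_r$ and $b_r$ receive
$\psi_r$. The players in $D$ receive $p$, and all others receive zero. For every
$i$, the difference between $p$ and the payoff of $i$ does not depend on $x_i$, so
$\mathcal V$ is potential. Moreover, $\mathcal V$ agrees with $\mathcal U$ on
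$\mathcal Q$, because both games vanish outside $R$ and the players in $V$ have
the same payoffs in both.

\emph{Adaptive tests.} The potential games with integer payoffs form a lattice.
Fix a basis of it, and let $|\cdot|$ be the $\ell_1$-norm of the coordinates. Only
finitely many games $\mathcal V$ arise above, so $|\mathcal V|\le M$ for some $M$.
For $\theta>0$, let $\mathcal Z$ be a random lattice element, independent of
$\mathcal U$, with probabilities proportional to $\exp(-\theta|\mathcal Z|)$. For
every fixed $\mathcal V$ and every set $\mathcal A$ of games,
\[
\Pr[\mathcal Z+\mathcal V\in\mathcal A]\ge
\exp(-\theta M)\Pr[\mathcal Z\in\mathcal A].
\]
Consider a deterministic algorithm with at most $q$ queries. We may assume
$2q\rho<\sqrt n$, since otherwise the claimed bound holds. The integer games that
it accepts form a countable disjoint union of sets $\mathcal A$, each defined by
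prescribing the answers on one set $\mathcal Q$ of at most $q$ queries. If
$\mathcal U$ is hidden from this $\mathcal Q$, then
$\mathcal Z+\mathcal U\in\mathcal A$ is equivalent to
$\mathcal Z+\mathcal V\in\mathcal A$. Summing over the sets $\mathcal A$, we get
\[
\Pr[\mathcal Z+\mathcal U\text{ is accepted}]\ge
\exp(-\theta M)\Big(1-\frac{2q\rho}{\sqrt n}\Big)
\Pr[\mathcal Z\text{ is accepted}].
\]
By averaging, the same inequality holds for randomized algorithms. The game
$\mathcal Z$ is potential, and
$\dist(\mathcal Z+\mathcal U)=\dist(\mathcal U)\ge\eps$ by \eqref{eq:far}. So for
an $\eps$-test, letting $\theta\to0$ gives
$\frac13\ge\frac23(1-2q\rho/\sqrt n)$. Thus
$q\ge\sqrt n/(4\rho)\ge\sqrt n/(768\eps)$.
\end{proof}

Theorems~\ref{thm:test} and \ref{thm:lower} together give the following corollary.

\begin{cor}
Fix $0<\eps\le1/64$ and let $\mu$ be uniform. As $n\to\infty$, the minimal number
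of queries of an $\eps$-test for $n$-player games with $k\ge2$ strategies per
player is $\Theta(\sqrt n)$, with constants that depend only on $\eps$.
\end{cor}

\section{An example}

\begin{exmp}\label{ex}
Let $n$ be even and $\cS_i=\{-1,1\}$. Divide the players into pairs $(a,b)$, each
playing matching pennies: $c_a(x)=x_ax_b$ and $c_b(x)=-x_ax_b$. For each pair and
each choice of the other strategies, one of the eight payoffs of the pair must be
changed to obtain a potential game. Hence $\dist(\G)\ge1/8$.

A sub-game that contains no pair is potential, because each payoff in it depends
only on its owner's strategy. Therefore
\[
s_r\le\frac{r(r-1)}{2(n-1)} .
\]
For $r=o(\sqrt n)$, almost all $r$-player sub-games are potential although $\G$ is
far from potential. So the order $\sqrt n$ in Corollary~\ref{cor:sub} is best
possible. Taking $r=2$, we see that at least $2(n-1)/3$ random bi-matrix sub-games
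are needed to meet a non-potential one with probability $2/3$.

Now take one random $L$-rectangle with $L=\lceil\sqrt n\,\rceil$. It makes $3L$
selections of players, namely the list $I$ and the $2L$ steps. With probability
$1-O(n^{-1/2})$, no pair is selected three or more times. In that case a pair
contributes $\pm8$ to $\Gamma$ if one member changes strategy on the switching
path and the other changes strategy in a step, and it contributes zero otherwise.
About $L/2$ players change on the switching path. Each step independently changes
the strategy of one of their partners with probability $(1+o(1))L/(4n)$. So the
number of contributing pairs is asymptotically Poisson with mean $1/2$, and it
equals one with probability tending to $\frac12\exp(-\frac12)>0.3$. For large $n$,
a single equation in $12\lceil\sqrt n\,\rceil$ payoffs thus detects this game with
probability above $0.3$.
\end{exmp}

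\section{Conclusions}

Potential games can be distinguished from $\eps$-far games with
$O(\sqrt n\,\eps^{-1}\log(2/\eps))$ payoff queries, independently of the numbers
of strategies. For $k\ge2$ strategies per player and
$2^{-\sqrt n}\le\eps\le1/64$, order $\sqrt n/\eps$ queries are necessary. The
saving over four-cycles comes from verification equations that involve at least
about $\sqrt n$ players at once. Our distance is an average over profiles, so
passing the test does not by itself guarantee a pure Nash equilibrium. It remains
open whether the logarithmic factor can be removed. This would follow from the
inequality $\dist(\G)=O(\delta_{\lceil\sqrt n\rceil})$ for $\lambda=0$, which we
have not proved.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
\item Arefizadeh, S., Nedi\'c, A., \& Dasarathy, G. (2024). On characterizations
of potential and ordinal potential games. arXiv:2405.06253.
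\item Barak, B., Hardt, M., Haviv, I., Rao, A., Regev, O., \& Steurer, D. (2008).
Rounding parallel repetitions of unique games. {\it Proceedings of FOCS 2008}.
\item Ben-Sasson, E., Harsha, P., \& Raskhodnikova, S. (2005). Some 3CNF
properties are hard to test. {\it SIAM Journal on Computing}, 35(1), 1--21.
\item Candogan, O., Menache, I., Ozdaglar, A., \& Parrilo, P. A. (2011). Flows and
decompositions of games: harmonic and potential games. {\it Mathematics of
Operations Research}, 36(3), 474--503.
\item Chakrabarty, D., \& Seshadhri, C. (2016). An $o(n)$ monotonicity tester for
Boolean functions over the hypercube. {\it SIAM Journal on Computing}, 45(2),
461--472.
\item Cheng, D. (2014). On finite potential games. {\it Automatica}, 50(7),
1793--1801.
\item Fichtenberger, H., \& Rey, A. (2018). Testing stability properties in
graphical hedonic games. arXiv:1812.09249.
\item Goldreich, O. (2017). {\it Introduction to property testing}. Cambridge
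University Press.
\item Goldreich, O., Goldwasser, S., \& Ron, D. (1998). Property testing and its
connection to learning and approximation. {\it Journal of the ACM}, 45(4),
653--750.
\item Gromov, M. (2010). Singularities, expanders and topology of maps. Part 2.
{\it Geometric and Functional Analysis}, 20(2), 416--526.
\item Hino, Y. (2011). An improved algorithm for detecting potential games.
{\it International Journal of Game Theory}, 40(1), 199--205.
\item Holenstein, T. (2009). Parallel repetition: simplification and the
no-signaling case. {\it Theory of Computing}, 5, 141--172.
\item Hwang, S.-H., \& Rey-Bellet, L. (2016). Simple characterizations of
potential games and zero-sum games. arXiv:1602.04410.
\item Kaufman, T., \& Lubotzky, A. (2014). High dimensional expanders and property
testing. {\it Proceedings of ITCS 2014}. arXiv:1312.2367.
\item Khot, S., Minzer, D., \& Safra, M. (2018). On monotonicity testing and
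Boolean isoperimetric-type theorems. {\it SIAM Journal on Computing}, 47(6),
2238--2276.
\item Kozlov, D. N., \& Meshulam, R. (2018). Quantitative aspects of acyclicity.
arXiv:1802.03210.
\item Liu, X., \& Zhu, J. (2016). On potential equations of finite games.
{\it Automatica}, 68, 245--253. arXiv:1504.07342.
\item Milionis, J., \& Pires, W. (2026). On testing the incentive compatibility of
single-parameter allocation mechanisms. arXiv:2609.17406.
\item Monderer, D., \& Shapley, L. S. (1996). Potential games. {\it Games and
Economic Behavior}, 14, 124--143.
\item Raz, R. (2011). A counterexample to strong parallel repetition. {\it SIAM
Journal on Computing}, 40(3), 771--777.
\item Rosenthal, R. W. (1973). A class of games possessing pure-strategy Nash
equilibria. {\it International Journal of Game Theory}, 2, 65--67.
\item Sandholm, W. H. (2010). Decompositions and potentials for normal form games.
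{\it Games and Economic Behavior}, 70, 446--456.
\item Sen, D. (2018). Potential games, path independence and Poisson's binomial
distribution. MPRA Paper 84409.
\item Ui, T. (2000). A Shapley value representation of potential games.
{\it Games and Economic Behavior}, 31, 121--135.
\end{list}

\section*{Appendix: Proofs of Lemmas \ref{lem:cs} and \ref{lem:slow}}

\begin{proof}[Proof of Lemma~\ref{lem:cs}]
Let $(\omega_r,t_r)$, $r\ge1$, be independent and uniform on
$\mathcal W\times[0,1]$. Put $\omega(x)=\omega_r$ for the first $r$ with
$t_r<Q_x(\omega_r)$. Fix $x,x'$ and $\mathcal E$, and let
\[
M=\sum_{\mathcal E}\min(Q_x,Q_{x'}),\qquad A=\sum_{\mathcal E}\sqrt{Q_xQ_{x'}}.
\]
Then $\sum_{\mathcal W}\max(Q_x,Q_{x'})\le2-M$. Consider the first $r$ with
$t_r<\max(Q_x(\omega_r),Q_{x'}(\omega_r))$. With probability at least $M/(2-M)$,
both profiles select this $r$ and $\omega_r\in\mathcal E$. Hence
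\[
1-\Pr[\omega(x)=\omega(x')\in\mathcal E]\le2(1-M).
\]
The Cauchy--Schwarz inequality gives $A^2\le M(2-M)$. Thus
$(1-M)^2\le1-A^2\le2(1-A)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Let $T$ be the set of players in question, and put $b=|T|L/n$. Under the
distribution $\pi(B)\phi(B)/w$, the mean of $|I\cap T|$ is at most $b/2$. Since
$\phi\le1$, Jensen's inequality gives
\[
\E\exp(-|I\cap T|)\ge\E\,[\phi\exp(-|I\cap T|)]\ge w\exp(-b/2).
\]
By Maclaurin's inequality, the average product over $L$-element subsets of $n$
positive numbers is at most the $L$-th power of their mean. Apply this to the
numbers $\exp(-\one[i\in T])$. With $c=1-\exp(-1)$, we get
\[
\E\exp(-|I\cap T|)\le(1-c|T|/n)^L\le\exp(-cb).
\]
Therefore $(c-1/2)b\le\ln(1/w)$. As $c-1/2>1/8$, the lemma is proved.
\end{proof}

\end{document}
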